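# On Learning $Horn^{\supset}$ Programs of Bounded Nesting Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** $Horn^{\supset}$ adds to Horn clauses blocks of local clauses, which may be nested. We prove, with no complexity assumption, that for every fixed $d\ge1$ the propositional programs of nesting depth $d$ and size $s$ need $s^{\Omega(\log s/\log\log s)}$ membership and equivalence queries to be learned with hypotheses of the same depth, the same signature and quasi-polynomial size. With hypotheses of depth $d+1$ and unlimited computation, polynomially many queries of polynomial size suffice.

## 1 Introduction

Exact learning can fail because the learner lacks time or because its queries do not return enough information. The second obstacle can be established without assumptions. Angluin [2] did so for equivalence queries. When membership queries are also available, the obstacle is the absence of polynomial certificates [12]. Horn formulas meet neither obstacle, by the algorithm of Angluin, Frazier and Pitt [3], whereas renamable Horn formulas have no polynomial certificates [4].

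Gaintzarain, Hermo and Navarro [8] asked whether the positive result for Horn formulas extends to $Horn^{\supset}$, where a clause body may contain an intuitionistic implication $D\supset G$. They showed that a program with one level of such blocks can need exponentially many Horn clauses. Using unbounded nesting, they also showed that the language is hard to predict under cryptographic assumptions. They closed by asking for an outright negative result. Translations of the language into circuits, formulas and Horn clauses were studied further in [9]. For the related class of monotone circuits, a recent lower bound on PAC learning assumes the randomized exponential time hypothesis [6].

We give an unconditional negative result at every fixed depth $d\ge1$. If the hypotheses have depth $d$, the signature of the target and size at most $2^M$, then targets of depth $d$ and size $s$ need
$$s^{\Omega(\log s/\log M)}$$
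queries, for all $M$ from $2$ up to a small power of $s$. Hence a learner that makes polynomially many queries of depth $d$ must use hypotheses of size $2^{s^{\Omega(1)}}$. Proper polynomial learning therefore fails already at depth $1$, the class that contains the example of [8]. The restriction on the depth of the hypotheses is the best possible, since one more level removes the information obstacle.

The argument of [8] against Horn hypotheses uses a target that has no small hypothesis. Here every target is itself a small hypothesis, so a different argument is needed. Nor can we quote a lower bound for circuits of bounded depth. A single block can evaluate any monotone circuit if there is a spare variable for each gate, and a hypothesis may use as working space any variable that happens to be false.

Several of our tools are borrowed. The encoding of a constraint system by a monotone function comes from lifting theorems [17, 10], and a version that preserves rounds appears in [7]. We use the dense sets of [11], and robust sunflowers as in [18, 15]. Our constraints describe a pointer chasing problem [16], masked in the manner of private circuits [13].

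Sections 2 and 3 describe the learning model and the language. Section 4 gives the upper bound, which is a short adaptation of a known method. Section 5 builds a concept that agrees, at each interpretation, with almost all members of a family of small programs of depth $d$. Section 6 shows that this concept has no small program of depth $d$. Section 7 derives the main theorem, and Section 8 lists some questions.

## 2 Learning preliminaries

Let $\Sigma$ be a signature of $n$ propositional variables. An *interpretation* is a subset of $\Sigma$, and a *concept* is a set of interpretations. A program represents the set of its models.

We use the exact learning model of [1]. The learner is deterministic and receives $\Sigma$ and a bound $s$ on the size of the target. A *membership query* asks whether an interpretation is a model of the target. An *equivalence query* proposes a program and receives either a confirmation or an interpretation on which the program is wrong. The learner must output a program equivalent to the target. Its *hypotheses* are the proposed programs and the output, and they are all over $\Sigma$. We count queries and put no limit on computation.

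We write $[p]$ for $\{1,\dots,p\}$, and logarithms have base 2. We need Janson's inequality.

**Lemma 1.** [14, Theorem 2.14] *Let $\Omega$ be a random subset of a finite set, with elements included independently. Let $\mathcal G$ be a nonempty family of nonempty subsets. Put $\lambda=\sum_{t\in\mathcal G}\Pr[t\subseteq\Omega]$ and $\Delta=\sum\Pr[t\cup t'\subseteq\Omega]$, where the second sum is over the ordered pairs of intersecting members of $\mathcal G$, including $t=t'$. The probability that $\Omega$ contains no member of $\mathcal G$ is at most $\exp(-\lambda^2/(2\Delta))$.*

## 3 Nesting in the language $Horn^{\supset}$

### 3.1 The syntax

As in [8], goals $G$ and programs $D$ are given by
$$G::=v\mid G_1\wedge G_2\mid D\supset G\qquad\qquad D::=v\mid G\to v\mid D_1\wedge D_2 .$$
The clause $G\to v$ has *body* $G$ and *head* $v$. The clause $v$ is a *fact* with head $v$. In $D\supset G$, the program $D$ is a *block*. The *size* of a goal or program is its number of symbols.

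**Definition 1.** *The* depth *is defined by $dp(v)=0$, $dp(\varphi\wedge\psi)=\max(dp(\varphi),dp(\psi))$, $dp(G\to v)=dp(G)$ and $dp(D\supset G)=\max(1+dp(D),dp(G))$.*

We say "depth $d$" for depth at most $d$. The programs of depth 0 are the definite Horn programs. One could also charge for nesting to the right of $\supset$. Our theorems hold for that larger measure too, because every $\supset$ that we introduce has a single variable to its right.

### 3.2 The semantics

We have $I\Vdash v$ iff $v\in I$, and $\wedge$ and $\to$ are classical. Moreover, $I\Vdash D\supset G$ iff every $J\supseteq I$ that forces $D$ forces $G$. The models of $D$ are the interpretations that force it. Goals are *persistent*: if $I\Vdash G$ and $I\subseteq J$, then $J\Vdash G$.

To *fire* a clause that is false at $I$ is to add its head to $I$. By persistence, firing clauses of $D$ never leaves a model of $D$ that contains $I$. Repeated firing therefore ends in the least such model, $cl_D(I)$. It follows that $I\Vdash D\supset G$ iff $cl_D(I)\Vdash G$.

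In particular, if all clauses of $D$ have head $v$, then
$$\text{for } v\notin I:\qquad I\Vdash D\supset v\iff I\nVdash D. \tag{1}$$
This is how disjunction is expressed in [8].

**Definition 2.** *The only* branch *of $v$ is $(v)$. The branches of $G_1\wedge G_2$ are those of $G_1$ and those of $G_2$. The branches of $D\supset G$ are those of $G$ prefixed with $D$. A branch $(D_1,\dots,D_r,v)$* succeeds *at $I$ if $v\in cl_{D_r}(\cdots cl_{D_1}(I)\cdots)$, and* fails *otherwise.*

By induction, $I\Vdash G$ iff all branches of $G$ succeed at $I$. The number of branches and their lengths are at most the size of $G$. The blocks on a branch have smaller depth than $G$.

## 4 Learning depth $d$ with depth $d+1$

We adapt the halving algorithm with sampled hypotheses of Bshouty et al. [5], taking a separate vote for each head.

**Theorem 1.** *For every $d\ge0$, with unlimited computation, programs of depth $d$ and size at most $s$ can be learned with $O(n^2s\log(n+1))$ equivalence queries, using hypotheses of depth $d+1$ and size $O(n^4s)$. The constants do not depend on $d$.*

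*Proof.* Let $\mathcal V$ be the set of programs of depth $d$ and size at most $s$ that agree with the counterexamples received. For $v\notin I$, let $\phi_v(I)$ be the fraction of $\mathcal V$ having a clause with head $v$ that is false at $I$.

Form a block $D$ from $v\to v$ and all clauses with head $v$ of $6n^2$ independent uniform members of $\mathcal V$. Let $G_v$ be the conjunction of $n+1$ independent goals $D\supset v$ of this kind. By (1):

- if $\phi_v(I)\ge1/(2n)$, then $\Pr[I\nVdash G_v]\le(n+1)e^{-3n}\le2^{-n}$;
- if $\phi_v(I)\le1/(12n^2)$, then $\Pr[I\Vdash G_v]\le2^{-n-1}$.

There are $2^{n-1}$ interpretations without $v$, so some $G_v$ avoids all these events. Propose the program with the clauses $G_v\to v$, for $v\in\Sigma$.

If a counterexample $I$ is a model of the target, then $\phi_v(I)>1/(12n^2)$ for some $v\notin I$, and that fraction of $\mathcal V$ is eliminated. Otherwise $\phi_v(I)<1/(2n)$ for all $v\notin I$, and at least half of $\mathcal V$ is eliminated. Initially $\log|\mathcal V|=O(s\log(n+1))$, and the target is never eliminated. ∎

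Taking $d=s$ shows that the whole language is learnable with polynomially many queries of polynomial size. A superpolynomial lower bound on queries must therefore restrict the hypotheses.

## 5 A concept that is close to many programs of depth $d$

Fix $d\ge1$. From now on, constants in $O(\cdot)$ depend only on $d$. Let $p$ be a sufficiently large prime, $\mathbb F$ the field with $p$ elements, and $M$ an integer with $2\le M\le p^{1/10}$. Put
$$w=100M^2,\quad R=\lfloor\log p/\log w\rfloor,\quad m=p^{20},\quad K=200,\quad k=K+1,\quad h=4000 .$$
No attempt is made to optimize these values.

We build $p$ tests, each a disjunction of $w$ goals of depth $d$. A fixed program ensures that, on the interpretations that matter, either all the tests succeed or very few do. A random sample of $R$ tests then almost always tells the two cases apart, and it can be written with $w^R\le p$ clauses. Telling them apart without error will need a much larger program.

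### 5.1 Rules that create a gap

A *rule* on $[p]$ has three premises and a conclusion, all in $[p]$. A set is *closed* if it contains the conclusion of every rule whose premises it contains.

**Lemma 2.** *There is a set of at most $p^2$ rules such that:*

(a) *every set of size at most $p^{1/7}$ lies in a closed set other than $[p]$;*

(b) *every closed set other than $[p]$ has size at most $p^{6/7}$.*

*Proof.* Give each conclusion $\lceil\sqrt p\,\rceil$ independent uniform triples of premises. Let $g=\lfloor p^{1/7}\rfloor$. If (a) fails, there are disjoint sets $E_0,E_1$ of size $g$ such that every element of $E_1$ has a triple inside $E_0\cup E_1$. This has probability at most
$$p^{2g}\big(2\sqrt p\,(2g/p)^3\big)^g\le(16p^{-1/14})^g=o(1).$$
A set of size above $p^{6/7}$ that misses $f\ge1$ elements is closed with probability at most $\exp(-fp^{1/14})$. So (b) fails with probability at most $\sum_{f\ge1}p^f\exp(-fp^{1/14})=o(1)$. ∎

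Fix such a set of rules.

### 5.2 The equations

There are $p$ *groups*. Group $i$ consists of the *components* $(i,j)$, for $j\in[w]$. The components are disjoint copies of the following system.

Its *secrets* take values in $\mathbb F$. They are $z_{0,1},\dots,z_{0,h-1}$ and the $z_{\ell,u}$ with $\ell\in[d]$ and $u\in\mathbb F^*$. We also use the constants $z_{0,0}=0$ and $z_{0,h}=1$. For $\nu\in[h]$, $1\le\ell<d$ and $u,u'\in\mathbb F^*$ there are the following *constraints*.

| Name | Condition | Polynomial $\beta$ |
|---|---|---|
| $link(\nu,u)$ | $z_{1,u}=0\Rightarrow z_{0,\nu}=z_{0,\nu-1}$ | $U_1z_{1,u}-z_{0,\nu}+z_{0,\nu-1}$ |
| $step(\ell,u,u')$ | $z_{\ell,u}=u'\Rightarrow z_{\ell+1,u'}\ne0$ | $U_1(z_{\ell,u}-u')+U_2z_{\ell+1,u'}-1$ |
| $end(u)$ | $z_{d,u}=0$ | $z_{d,u}$ |

Let $Z$ be the tuple of at most three secrets of a constraint. The constraint holds iff $\beta(U,Z)=0$ for some $U\in\mathbb F^2$. We can write $\beta(U,Z)=(1,U)\,Q\,(1,Z)^{\mathsf T}$ for a matrix $Q$.

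A *key* is a sequence $\kappa$ of $h$ distinct elements of $\mathbb F^*$. Under $\kappa$, the constraint $link(\nu,u)$ is *active* iff $u=\kappa_\nu$. All other constraints are active. Keys will far outnumber the propositional variables.

Next we replace the secrets by *unknowns* over $\mathbb F$, so that a few unknowns reveal nothing about a secret. Each secret $z$ gets $k$ unknowns $z^{(1)},\dots,z^{(k)}$, called its *shares*. Each constraint gets a *gadget* with $k$ rows and $k$ columns of new unknowns.

- Row $f$ consists of a pair $U^{(f)}$ and of $H_{f,1},\dots,H_{f,k-1}$.
- Column $g$ consists of $V_{1,g},\dots,V_{k-1,g}$.

For each row $f$ and column $g$, the gadget has the *equation*
$$(H_{f,g}-H_{f,g-1})+(V_{f,g}-V_{f-1,g})=(\delta_{f1},U^{(f)})\,Q\,(\delta_{g1},Z^{(g)})^{\mathsf T}.$$
Here $H_{f,0}=H_{f,k}=V_{0,g}=V_{k,g}=0$, and $\delta$ is the Kronecker symbol. The *scope* of the equation is the set of at most nine unknowns displayed in it. An equation is active if its constraint is. The $k^2$ equations of a gadget add up to
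$$0=\beta\Big(\sum_fU^{(f)},\ \sum_gZ^{(g)}\Big). \tag{2}$$
So if they all hold, the sums of the shares satisfy the constraint.

The components together have $O(wp^3)\le p^4$ unknowns, and the same bound holds for equations.

### 5.3 The programs

The signature $\Sigma$ contains:

- a variable $b$;
- a variable $\mathit{sel}_{i,j}$ for each component;
- a variable $\langle\xi,\alpha\rangle$ for each unknown $\xi$ and each *pointer* $\alpha\in[m]$;
- a variable $[e,\alpha]$ for each equation $e$ and each map $\alpha$ from its scope to $[m]$.

Thus $n\le p^{200}$. If $\alpha$ has a larger domain, $[e,\alpha]$ refers to its restriction to the scope. We write $\bigvee_jG_j$ for $(\bigwedge_j(G_j\to b))\supset b$. By (1), this is a disjunction at every interpretation without $b$.

A *choice* $x$ gives an index $x(i)\in[w]$ to each group $i$ and a pointer $x(\xi)\in[m]$ to each unknown $\xi$. A *table* $y$ gives a value $y(\xi,\alpha)\in\mathbb F$ to each unknown and pointer. It *violates* $[e,\alpha]$ if the values $y(\xi,\alpha(\xi))$ falsify $e$. We write $\mu$ for the uniform probability measure, both on choices and on tables.

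**Lemma 3.** *Each component $c$ has a goal $G_c$ of depth $d$ and size $p^{O(1)}$ such that, whenever $b\notin I$:*

(a) *if for some choice $x$ we have $[e,x]\in I$ for all equations $e$ of $c$, then $I\Vdash G_c$;*

(b) *if, for some key and some table $y$, no $[e,\alpha]\in I$ with $e$ an active equation of $c$ is violated by $y$, then $I\nVdash G_c$.*

*Proof.* Fix a key $\kappa$. Given any values of the unknowns, the following procedure finds a false active equation within $d$ rounds. To read a constraint means to read the scopes of all its equations. The procedure stops as soon as one of these equations is false.

Round 1 reads $link(\nu,\kappa_\nu)$ for all $\nu$. If no equation is false, the shares of some $z_{1,\kappa_\nu}$ have a nonzero sum, because $z_{0,0}\ne z_{0,h}$. If round $\ell<d$ has found $z_{\ell,u}=u'\neq0$, then round $\ell+1$ reads $step(\ell,u,u')$. It finds a false equation or finds $z_{\ell+1,u'}\ne0$. Round $d$ also reads $end(u)$ for each $z_{d,u}$ whose shares it reads, so it must find a false equation. In all, $O(1)$ unknowns are read.

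Let $\alpha$ and $\pi$ give pointers and values to the unknowns read after some rounds. If on $\pi$ the procedure has stopped at the equation $e$, put $\Gamma_\kappa(\alpha,\pi)=[e,\alpha]$. Otherwise put
$$\Gamma_\kappa(\alpha,\pi)=\bigvee_{\alpha'}\bigwedge_{\pi'}\Gamma_\kappa(\alpha\cup\alpha',\pi\cup\pi'),$$
where $\alpha'$ and $\pi'$ range over the pointers and values of the new unknowns of the next round. Let $G_c=\bigwedge_\kappa\Gamma_\kappa(\emptyset,\emptyset)$. Its depth and size are as stated.

For (a), take at each disjunction the pointers of $x$. For (b), take the given key and answer each $\alpha'$ with $\pi'(\xi)=y(\xi,\alpha'(\xi))$. ∎

Let $P_0$ consist of the clauses
$$G_{i_1,j_1}\wedge G_{i_2,j_2}\wedge G_{i_3,j_3}\wedge \mathit{sel}_{i,j}\wedge\bigwedge_{\xi\in\mathrm{scope}(e)}\langle\xi,\alpha(\xi)\rangle\ \to\ [e,\alpha].$$
There is one for every rule with premises $i_1,i_2,i_3$ and conclusion $i$, all $j_1,j_2,j_3,j\in[w]$, and every variable $[e,\alpha]$ of the component $(i,j)$. Put
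$$\mathit{Full}=\bigwedge_i\bigvee_j \mathit{sel}_{i,j}\ \wedge\ \bigwedge_\xi\bigvee_\alpha\langle\xi,\alpha\rangle .$$
For $q\in[p]^R$, let $P_q$ consist of $P_0$ and the clauses
$$\mathit{Full}\wedge G_{q_1,j_1}\wedge\dots\wedge G_{q_R,j_R}\to b\qquad(j_1,\dots,j_R\in[w]).$$
Each $P_q$ has depth $d$ and size $p^{O(1)}$.

**Definition 3.** *Let $\mathit{True}(I)=\{i\mid I\Vdash G_{i,j}\text{ for some }j\}$. The concept $\mathcal K$ consists of the models $I$ of $P_0$ such that $b\in I$, or $I\nVdash \mathit{Full}$, or $\mathit{True}(I)\ne[p]$.*

**Lemma 4.** *For every interpretation $I$, the fraction of $q\in[p]^R$ for which $P_q$ and $\mathcal K$ disagree on $I$ is at most $p^{-R/7}$.*

*Proof.* They agree unless $I\Vdash P_0$, $b\notin I$ and $I\Vdash \mathit{Full}$. In that case there is a choice $x$ such that $I$ contains all $\mathit{sel}_{i,x(i)}$ and all $\langle\xi,x(\xi)\rangle$.

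Suppose the premises of a rule with conclusion $i$ lie in $\mathit{True}(I)$. Since $I\Vdash P_0$, we have $[e,x]\in I$ for every equation $e$ of $(i,x(i))$. Hence $i\in \mathit{True}(I)$ by Lemma 3(a). So $\mathit{True}(I)$ is closed.

If $\mathit{True}(I)=[p]$, both $P_q$ and $\mathcal K$ reject $I$. Otherwise $I\in\mathcal K$, and $P_q$ rejects $I$ only if $q\in \mathit{True}(I)^R$. Apply Lemma 2(b). ∎

## 6 The concept $\mathcal K$ has no small program of depth $d$

**Theorem 2.** *No program over $\Sigma$ of depth $d$ and size at most $2^M$ represents $\mathcal K$.*

Throughout this section, suppose that $P$ is such a program. We shall descend into its blocks while keeping the secrets consistent, and find that there are more than $d$ levels to descend.

### 6.1 Choosing a clause and a branch

For a choice $x$, let $X_x$ consist of all $\mathit{sel}_{i,x(i)}$, all $\langle\xi,x(\xi)\rangle$, and all $[e,x]$ with $e$ in a component $(i,x(i))$. By Lemma 3(a), $X_x\notin\mathcal K$. On the other hand $X_x\cup\{b\}\in\mathcal K$: if the selector and pointer variables in the body of a clause of $P_0$ lie in $X_x$, so does its head.

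A *key vector* $a$ gives a key $a_c$ to each component $c$. Let $E\ne[p]$ be closed and let $y$ be a table. Obtain $Y_{E,a,y}$ from $\Sigma$ by deleting $b$ and every $[e,\alpha]$ such that $e$ lies in a group outside $E$, $e$ is active under the key of its component, and $y$ violates $[e,\alpha]$. Lemma 3(b) gives $\mathit{True}(Y_{E,a,y})\subseteq E$. Since $E$ is closed and no variable of its groups was deleted, $Y_{E,a,y}$ is a model of $P_0$. Hence it lies in $\mathcal K$.

Each $X_x$ falsifies a clause of $P$. This clause holds at $X_x\cup\{b\}$, so by persistence its head is $b$. It holds at every $Y_{E,a,y}$, so it is not a fact. Thus $P$ has a body $G^*$ that is forced by no $Y_{E,a,y}$ and is forced by $X_x$ for all $x$ in a set $A^*$ with $\mu(A^*)\ge2^{-M}$.

*Fixing $E$.* A *subcube* is a set of choices defined by prescribing some indices and pointers. Take a subcube $C$ that maximizes $\mu(A^*\cap C)/\mu(C)^{1/2}$. The maximum lies between $2^{-M}$ and $\mu(C)^{1/2}$. So $\mu(C)\ge2^{-2M}$, at most $2M$ coordinates are prescribed, and $\mu(A^*\cap C)\ge2^{-2M}$. By Lemma 2(a), fix a closed $E\ne[p]$ that contains the groups of these coordinates.

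By maximality, the following holds for a uniform $x\in A^*\cap C$ in the groups outside $E$. An index takes a given value with probability at most $w^{-1/2}$, and $j$ pointers take given values with probability at most $m^{-j/2}$.

*Fixing a branch.* For each key vector $a$, some branch of $G^*$ fails at $Y_{E,a,y}$ for all $y$ in a set $B_a$ with $\mu(B_a)\ge2^{-M}$. One branch serves a set $\mathcal A$ that contains at least a $2^{-M}$ fraction of the key vectors. Fix this branch.

While some component that is not yet *spent* has a key occurring in $\mathcal A$ with more than twice its uniform frequency, restrict $\mathcal A$ to that key and call the component spent. Each step doubles the density of $\mathcal A$ among the key vectors with the keys fixed so far. So at most $M$ components are spent.

A component is *live* if it is not spent and its group is outside $E$. Remove from $A^*\cap C$ every $x$ such that $(i,x(i))$ is spent for some $i\notin E$, and call the result $A_0$. The fraction removed is at most $Mw^{-1/2}=1/10$.

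From now on, sets of unknowns, secrets and constraints are taken within the live components. A nonempty set $A$ of choices is *spread outside $S$* if its members agree on $S$ and
$$\Pr_{x\in A}[\,x|_T=\alpha\,]\le2m^{-|T|/2}$$
for every set $T$ of unknowns disjoint from $S$ and every $\alpha$. Thus $A_0$ is spread outside $\emptyset$, and $\mu(A_0)\ge m^{-M}$. The next lemma is the usual way of restoring this property [11].

**Lemma 5.** *Let the members of $A$ agree on $S$, let $\mu(A)\ge m^{-\omega}$, and let $\eta\in\{1/2,2/3\}$. There are $T$ disjoint from $S$ and a set $A'=\{x\in A\mid x|_T=\alpha\}$ such that $|A'|\ge m^{-\eta|T|}|A|$ and $\Pr_{x\in A'}[x|_{T'}=\alpha']\le m^{-\eta|T'|}$ for all $T'$ disjoint from $S\cup T$ and all $\alpha'$. Moreover, $|S\cup T|\le3\omega$ and $\mu(A')\ge m^{-3\omega}$.*

*Proof.* Take $T$ maximal such that the first inequality holds for some $\alpha$. Maximality gives the second. The rest follows from $m^{-\omega-\eta|T|}\le\mu(A')\le m^{-|S|-|T|}$. ∎

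### 6.2 Keeping the secrets consistent

In this subsection and the next, a key vector $a\in\mathcal A$ is fixed. It determines which constraints are active. A partial assignment $\tau$ to the secrets is *consistent* if it satisfies every active constraint whose secrets it all assigns.

The *hull* $\overline T$ of a set $T$ of unknowns is its least superset with three properties.

1. It contains every row and every column that it meets.
2. With column $g$ of a gadget, it contains the $g$-th shares of the secrets of that constraint.
3. If it contains all rows or all columns of a gadget, it contains the whole gadget.

We say that $T$ *exposes* $z$ if all shares of $z$ lie in $\overline T$. It *touches* $z$ if it contains a share of $z$, or meets a row or column of a constraint on $z$. Thus $T$ touches at most $3|T|$ secrets.

**Definition 4.** *An assignment of values to $T$ is* $\tau$-admissible *if $\tau$ is defined on all secrets exposed by $T$, and the assignment extends to $\overline T$ so that:*

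- *the shares of each exposed secret $z$ add up to $\tau(z)$;*
- *each active equation whose row and column lie in $\overline T$ holds.*

**Lemma 6.** *Let $\tau\subseteq\tau'$ be consistent.*

(a) *If $|T|\le K$, every secret exposed by $S\cup T$ is touched by $S$.*

(b) *If $T\subseteq T'$ and $\tau'$ is defined on all secrets exposed by $T'$, then every $\tau$-admissible assignment to $T$ extends to a $\tau'$-admissible assignment to $T'$.*

(c) *A restriction of a $\tau'$-admissible assignment is $\tau$-admissible if $\tau$ is defined on all secrets that its domain exposes.*

*Proof.* (a) Suppose $S$ does not touch $z$. As $|T|<k$, property 3 applies to no gadget of a constraint on $z$. So each element of $T$ brings at most one share of $z$ into the hull, and some share stays outside.

(b) Start from the extension to $\overline T$. Assign the new shares in $\overline{T'}$ so that each newly exposed secret has the right sum. This is possible because such a secret has a new share. Unknowns of inactive gadgets are assigned arbitrarily.

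Consider an active gadget. The differences $H_{f,g}-H_{f,g-1}$ along a row are subject only to having sum zero. So, as long as some column is unassigned, we can assign a new row, with any $U^{(f)}$, and satisfy its equations with the assigned columns. Likewise we can assign a new column as long as some row is unassigned. If the gadget is not contained in $\overline{T'}$, then a row and a column stay outside $\overline{T'}$, and these steps suffice.

Suppose the gadget is contained in $\overline{T'}$ but not in $\overline T$. Its secrets are exposed, so their values satisfy $\beta(U,Z)=0$ for some $U$. Take a row $f_0$ and a column $g_0$ outside $\overline T$, and assign all other rows and columns. Assign row $f_0$ so that $\sum_fU^{(f)}=U$. Assign column $g_0$ so that its equations with the rows $f\ne f_0$ hold. The one remaining equation follows from (2).

(c) Hulls are monotone, so we can restrict the witnessing extension. ∎

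**Definition 5.** *Let $\ell\in[d]$. The assignment $\tau$ has* level $\ell$ for $S$ *if in each live component $c$ there are $\nu\in[h]$ and $u_1,\dots,u_\ell\in\mathbb F^*$, with $u_1=a_{c,\nu}$ and with $z_{\ell,u_\ell}$ untouched by $S$, such that $\tau$ makes exactly these assignments:*

- *$z_{0,\nu'}=0$ for $\nu'<\nu$, and $z_{0,\nu'}=1$ for $\nu'\ge\nu$;*
- *$z_{j,u_j}=u_{j+1}$ for $1\le j<\ell$;*
- *the value $0$ to every other secret touched by $S$.*

*The empty assignment has level $0$ for $S=\emptyset$.*

Such a $\tau$ is consistent. The only active link whose conclusion is false is $link(\nu,u_1)$, and the only steps with a true premise are the $step(j,u_j,u_{j+1})$. None of these is falsified, because no $z_{j,u_j}$ has value 0. Every assigned $z_{d,u}$ has value 0. We use two further observations.

**(L1)** An assignment of level 1 for $S'$ exists if each live component $c$ has some $z_{1,a_{c,\nu}}$ untouched by $S'$.

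**(L2)** If $1\le\ell<d$, $S\subseteq S'$ and $|S'|\le\sqrt p$, then an assignment of level $\ell$ for $S$ extends to one of level $\ell+1$ for $S'$. Indeed, each component has an untouched $z_{\ell+1,u}$, and we take $u_{\ell+1}=u$.

### 6.3 Entering a block

A *term* is a set of triples $(\xi,\alpha,u)$ with distinct unknowns $\xi$, where $\alpha\in[m]$ and $u\in\mathbb F$. There are at most $p^{25}$ triples. A table $y$ *satisfies* the term if $y(\xi,\alpha)=u$ for all its triples. The term *lies on* $x$ if $\alpha=x(\xi)$ for all its triples. An assignment $\sigma$ of values to unknowns gives the term $\sigma^x=\{(\xi,x(\xi),\sigma(\xi))\mid\xi\in\mathrm{dom}\,\sigma\}$. A set of tables *excludes* a term if none of its members satisfies it.

Let $\tau$ have some level for $S$, and let $\rho$ be a $\tau$-admissible assignment to $S$. Consider decision trees of height at most $K$ that ask for values of unknowns outside $S$. We identify a leaf with the answers $\sigma$ on its path, and call it *admissible* if $\rho\cup\sigma$ is $\tau$-admissible. By Lemma 6(a) and (b), every such tree has an admissible leaf.

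A set of tables is *refuted at $x$* if, for some such tree, it excludes $\sigma^x$ for every admissible leaf $\sigma$. Subsets of a refuted set are refuted.

**Definition 6.** *A* configuration of level $\ell$, *for $0\le\ell\le d$, consists of:*

1. *a set $S$, an assignment $\tau$ of level $\ell$ for $S$, and a $\tau$-admissible assignment $\rho$ to $S$;*
2. *a set $A$ of choices spread outside $S$, and a set $B$ of tables with $\mu(B)\ge e^{-(2\ell+1)p}$;*
3. *interpretations $I_x$ for $x\in A$ and $J_y$ for $y\in B$, such that $\{y\in B\mid v\notin J_y\}$ is refuted at $x$ whenever $v\in I_x$;*
4. *a branch $(D_1,\dots,D_r,v^*)$ of a subgoal of $G^*$ of depth $d-\ell$, which succeeds at every $I_x$ and fails at every $J_y$.*

For each $x\in A$, fix a sequence of firings that leads from $I_x$ through the successive closures under $D_1,\dots,D_r$. It has at most $n$ firings, and we let it depend only on $I_x$ and the branch.

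**Lemma 7.** *In a configuration of level $\ell$ we have $\ell<d$. Moreover, at least half of the $x\in A$ can be given a* label, *consisting of a clause occurrence fired in the sequence of $x$ and a term $\sigma^x$ with at most $K$ triples, so that the following holds.*

*Let $A'\subseteq A$ have a common label and be spread outside $S'$, where $S\cup\mathrm{dom}\,\sigma\subseteq S'$ and $|S'|\le\sqrt p$. Let $\tau'\supseteq\tau$ have level $\ell+1$ for $S'$. Then $S'$, $\tau'$ and $A'$ are part of a configuration of level $\ell+1$.*

*Proof.* Put $J_y^0=J_y$ and $J_y^i=cl_{D_i}(J_y^{i-1})$. Let $B_{i,v}=\{y\in B\mid v\notin J_y^i\}$, so that
$$B_{0,v}\supseteq B_{1,v}\supseteq\dots\supseteq B_{r,v}. \tag{3}$$
A term is *short* if it has at most $\sqrt p$ triples and its unknowns lie outside $S$. Put $\varepsilon=e^{-(2\ell+2)p}$.

*Step 1: pruning.* For $i$, $v$ and a short term $t$, consider the tables in $B_{i,v}$ that satisfy $t$. While one of these sets is nonempty and has measure below $\varepsilon$, delete it from $B$. Each set is deleted at most once, and there are at most $(2^M+1)n(p^{25}+1)^{\sqrt p}<e^p$ of them. So $B$ remains nonempty, and conditions 3 and 4 remain true. Each of these sets is now empty or has measure at least $\varepsilon$.

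*Step 2: there are few minimal excluded terms.* Let $\mathcal M_v$ be the set of short terms that are, for some $i$, minimal among the terms excluded by $B_{i,v}$. We claim that for every term $t_0$ and every $j\ge1$,
$$\text{at most }p^{8j}\text{ members of }\mathcal M_v\text{ extend }t_0\text{ by exactly }j\text{ triples.} \tag{4}$$

Suppose not. There are at most $p^{5j}$ possibilities for the unknowns and values of the new triples. So they coincide in a family of more than $p^{3j}$ such members. Take a maximal $t_1\supseteq t_0$ that is contained in more than $p^{3g}$ members of this family, where $g=|t_0|+j-|t_1|$. Then $1\le g\le\sqrt p$. Let $\mathcal G$ consist of the sets $t\setminus t_1$ for these members $t$. By maximality, any $f\ge1$ triples lie together in at most $p^{3(g-f)}<p^{-3f}|\mathcal G|$ members of $\mathcal G$.

In the triples of $\mathcal G$, the unknown determines the value. So a uniform table satisfies them independently, each with probability $1/p$. In Lemma 1 we have $\lambda=|\mathcal G|p^{-g}$ and
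$$\Delta\le|\mathcal G|^2\sum_{f=1}^g\binom gfp^{-3f}p^{f-2g}=\lambda^2\big((1+p^{-2})^g-1\big)\le2p^{-3/2}\lambda^2 .$$
The tables that satisfy no member of $\mathcal G$ therefore have measure at most $\exp(-p^{3/2}/4)<\varepsilon$.

For each of our terms $t\supseteq t_1$, choose a stage at which it is minimal, and let $i$ be the largest of these stages. By (3), $B_{i,v}$ excludes all these terms. A table of $B_{i,v}$ that satisfies $t_1$ thus satisfies no member of $\mathcal G$. By Step 1 there is no such table. So $B_{i,v}$ excludes $t_1$, which contradicts minimality at stage $i$. This proves (4).

*Step 3: shallow trees.* For $x$ and $v$, define a decision tree as follows, where $\sigma$ denotes the answers so far. If some $t\in\mathcal M_v$ lies on $x$, agrees with $\sigma$ and is not contained in $\sigma^x$, take the first such $t$ in a fixed order and ask for all its unknowns not yet asked. Otherwise stop. Every excluded short term contains a minimal one, so at each leaf $\sigma$ and for each $i$,
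$$\text{if }B_{i,v}\text{ excludes a short term }\hat\sigma^x\text{ with }\hat\sigma\supseteq\sigma,\text{ then it excludes }\sigma^x. \tag{5}$$

Suppose this tree has height above $K$. Record the terms and answers along a long path, up to the first term that brings the number of unknowns asked to some $j>K$. There are at most $2^j$ ways to divide $j$ among the terms. Given the earlier record, a term that adds $f\ge1$ unknowns has at most $2^K$ possibilities for its old triples, $p^{8f}$ for its new triples by (4), and $p^f$ for the answers. So there are at most $(2^{K+1}p^9)^j$ records, over all $x$.

A record prescribes $j$ pointers, and a uniform $x\in A$ has those pointers with probability at most $2p^{-10j}$. Hence the probability that some $v$ has a tree of height above $K$ is at most
$$2n\sum_{j>K}(2^{K+1}/p)^j=O(1/p).$$

For all $i$ we have $B_{i,v^*}=B\ne\emptyset$, so the empty term is not in $\mathcal M_{v^*}$. By (4), some member of $\mathcal M_{v^*}$ lies on $x$ with probability at most $2\sum_{j\ge1}p^{-2j}$. Call $x$ *good* if neither of these two events occurs. At least half of $A$ is good.

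*Step 4: the labels.* Let $x$ be good. Then $B$ excludes no short term lying on $x$, so $B$ is not refuted at $x$. By condition 3, $v^*\notin I_x$, and therefore some firing adds $v^*$.

Consequently there is a first firing, of a clause of some $D_i$ with some head $v$, such that $B_{i,v}$ is not refuted at $x$. In particular $r\ge1$, so $\ell<d$. As $B_{i,v}\ne\emptyset$, the clause is not a fact. Write it as $G'\to v$, and let $I'_x$ be the interpretation just before it fires. Then $I'_x\Vdash G'$. By condition 3, the choice of the firing and (3),
$$B_{i,v'}\text{ is refuted at }x\text{ for every }v'\in I'_x. \tag{6}$$
The tree of Step 3 for $x$ and $v$ has height at most $K$. So it has an admissible leaf $\sigma$ such that $B_{i,v}$ does not exclude $\sigma^x$. The label of $x$ is this clause occurrence together with $\sigma^x$.

*Step 5: the new configuration.* Let $A'$, $S'$ and $\tau'$ be as in the statement. The common label determines $i$, $v$, $G'$ and $\sigma$. By Lemma 6(a) and (b), extend $\rho\cup\sigma$ to a $\tau'$-admissible assignment $\rho'$ to $S'$.

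The term $t'=(\rho'\setminus\rho)^x$ is short and is the same for all $x\in A'$. By (5), $B_{i,v}$ does not exclude it. By Step 1, the tables $y\in B_{i,v}$ that satisfy $t'$ have measure at least $\varepsilon$. For these tables, $J'_y=J_y^i$ is a model of $D_i$ without $v$, so it does not force $G'$. Hence one branch of $G'$ fails at $J'_y$ for all $y$ in a set $B'$ of these tables with $\mu(B')\ge2^{-M}\varepsilon\ge e^{-(2\ell+3)p}$. This branch succeeds at every $I'_x$, and $G'$ has depth $d-\ell-1$.

It remains to check condition 3. Let $x\in A'$ and $v'\in I'_x$. Take a tree that witnesses (6), and shorten it by answering its questions in $S'$ according to $\rho'$. Let $\sigma'$ be a leaf of the new tree such that $\rho'\cup\sigma'$ is $\tau'$-admissible. It comes from a leaf $\sigma_0$ of the old tree with $\rho\cup\sigma_0\subseteq\rho'\cup\sigma'$. By Lemma 6(a) and (c), $\sigma_0$ is admissible, so $B_{i,v'}$ excludes $\sigma_0^x$. A table of $B'$ that satisfies $\sigma'^x$ also satisfies $t'$, and hence $\sigma_0^x$. Thus $B'\cap B_{i,v'}$ excludes $\sigma'^x$, as required. ∎

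### 6.4 Descending $d$ times

*Proof of Theorem 2.* We build a configuration of level $d$, which Lemma 7 forbids.

*Level 0.* For each $a\in\mathcal A$, take $S$, $\tau$ and $\rho$ empty, $A=A_0$, $B=B_a$, $I_x=X_x$, $J_y=Y_{E,a,y}$, and the branch fixed in Section 6.1. To check condition 3, let $v\in X_x$. If $v$ lies in every $J_y$, the set to be refuted is empty. Otherwise, by the definition of $A_0$, we have $v=[e,x]$ for an active equation $e$ of a live component. Ask for the scope of $e$. An admissible leaf $\sigma$ satisfies $e$, so $v\in J_y$ for every table $y$ that satisfies $\sigma^x$.

*Level 1.* We must choose $a$ so that (L1) applies. For every $a\in\mathcal A$, Lemma 7 labels at least half of $A_0$. So at least a third of the $x\in A_0$ are labelled for at least a quarter of the $a\in\mathcal A$.

The firing sequence of $x$ does not depend on $a$. Hence $x$ has at most $n(p^5+1)^K<p^{1300}$ possible labels. Put $\theta=m^{-70}=p^{-1400}$. Each of these $x$ receives one and the same label for all $a$ in a set $\mathcal A_x\subseteq\mathcal A$ with $|\mathcal A_x|\ge2\theta|\mathcal A|$.

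Altogether there are at most $2^M(p^{25}+1)^K=m^{O(M)}$ labels. So this label is common to a set $A_1$ with $\mu(A_1)\ge m^{-O(M)}$. Apply Lemma 5 to $A_1$ and the unknowns of the label, with $\eta=2/3$. We obtain a set $A_2$ whose members agree on a set $S_2$, with $\mu(A_2)\ge m^{-O(M)}$ and $|S_2|=O(M)=O(p^{1/10})$.

Call $a$ *bad* if, for some live component $c$, the set $S_2$ touches at least $h/2$ of the secrets $z_{1,a_{c,\nu}}$. Only components that meet $S_2$ can cause this. In a live component, each key has at most twice its uniform frequency in $\mathcal A$. So the fraction of $\mathcal A$ that is bad is at most
$$2|S_2|\cdot2^h\Big(\frac{3|S_2|}{p-1}\Big)^{h/2}=O(p^{-1799})<\theta .$$
By averaging, there is an $a$ that is not bad and for which $A_3=\{x\in A_2\mid a\in\mathcal A_x\}$ has at least $\theta|A_2|$ elements. Fix this $a$.

Apply Lemma 5 to $A_3$ and $S_2$, with $\eta=1/2$. It gives a set $A'$ that is spread outside $S'=S_2\cup T$ and has $\mu(A')\ge m^{-O(M)}$. The members of $A'$ agree on $T$, so the property of $A_2$ yields
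$$\theta\,m^{-|T|/2}\le|A'|/|A_2|\le m^{-2|T|/3}.$$
Hence $|T|\le420$. In each live component $c$, the set $S'$ therefore touches fewer than $h/2+1260<h$ of the $h$ distinct secrets $z_{1,a_{c,\nu}}$. By (L1) and Lemma 7, $A'$ is part of a configuration of level 1.

*Higher levels.* Suppose we have a configuration of level $\ell$, with $1\le\ell<d$ and $\mu(A)\ge m^{-O(M)}$. The choices with the most frequent label have measure $m^{-O(M)}$, and they agree on $S\cup\mathrm{dom}\,\sigma$. Lemma 5, with $\eta=1/2$, gives a subset of measure $m^{-O(M)}$ that is spread outside a superset $S'$ of size $O(M)\le\sqrt p$. By (L2) and Lemma 7, we obtain a configuration of level $\ell+1$.

There are only $d$ steps, so all constants depend only on $d$. We reach level $d$, a contradiction. ∎

## 7 Depth $d$ is not polynomially learnable with depth $d$

**Theorem 3.** *For every $d\ge1$ there is $\gamma>0$ such that the following holds for all sufficiently large $s$ and all integers $M$ with $2\le M\le s^\gamma$. There is a signature of at most $s$ variables over which every learner for the programs of depth $d$ and size at most $s$, with hypotheses of depth $d$ and size at most $2^M$, makes at least*
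$$s^{\gamma\log s/\log M}$$
*membership and equivalence queries on some target.*

*Proof.* Let $C_d$ be a constant such that $|\Sigma|$ and the size of every $P_q$ are at most $p^{C_d}$. Take a prime $p$ between $s^{1/C_d}/2$ and $s^{1/C_d}$. For small $\gamma$ we have $M\le p^{1/10}$, so Sections 5 and 6 apply.

Suppose that a learner makes at most $N$ queries on every target, where $N+1<p^{R/7}$. Answer its membership queries according to $\mathcal K$. Answer each equivalence query with an interpretation on which the hypothesis and $\mathcal K$ disagree. Say that $q$ *survives* while $P_q$ agrees with $\mathcal K$ on all the interpretations involved so far. By Lemma 4, each query eliminates at most a $p^{-R/7}$ fraction of $[p]^R$.

As long as some $q$ survives, this is a correct run on the target $P_q$. So the hypotheses obey the stated bounds, and Theorem 2 supplies the counterexamples. The learner therefore halts after at most $N$ queries. By Theorem 2, its output disagrees with $\mathcal K$ on some interpretation. Some $q$ survives this interpretation as well, and the output is wrong for the target $P_q$.

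Hence $N\ge p^{R/7}-1$. Since $w\le p$ and $\log w\le9\log M$, we have $R\ge\log p/(18\log M)$. The bound follows for a small enough $\gamma$. ∎

**Corollary 1.** *Fix $d\ge1$, and consider learners for programs of depth $d$ whose hypotheses have depth $d$ and the signature of the target.*

(a) *If the hypotheses have size $2^{(\log s)^{O(1)}}$, then $s^{\Omega(\log s/\log\log s)}$ queries are needed.*

(b) *If the number of queries is polynomial in $s$ and $n$, then hypotheses of size $2^{s^{\Omega(1)}}$ are needed.*

*In particular, no such learner runs in polynomial time.*

*Proof.* For (a), take $M=(\log s)^{O(1)}$. For (b), suppose there are at most $s^c$ queries when $n\le s$, with $c\ge1$, and take $M=\lfloor s^{\gamma/(2c)}\rfloor$. ∎

## 8 Conclusions

For every fixed $d\ge1$, learning $Horn^{\supset}$ programs of depth $d$ with polynomially many queries of polynomial size, over the signature of the target, requires hypotheses of depth $d+1$. With unlimited computation, that depth is enough. The lower bound uses no assumption. It shows that, among the classes of bounded nesting depth, proper polynomial learning stops at Horn programs.

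Two questions remain. With hypotheses of depth $d$ and polynomial size, is the number of queries quasi-polynomial, or can Theorem 3 be raised to an exponential bound? And does the lower bound survive at depth 1 when the learner may also ask which variables follow from the target and a given set of facts?
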